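# On the Asymptotic Tightness of the LP Relaxation for Budgeted Totally Unimodular Packing and its Applications

Claude

*Autonomous unpublished manuscript*

---

We study 0/1 packing programs given by a $\{0,1\}$ totally unimodular (TU) matrix and a fixed number of nonnegative budgets. We show that bipartite stable set problems are the only obstruction to tightness of their LP relaxation. On any class of such matrices that is closed under submatrices, the relaxation is asymptotically tight for every fixed number of budgets if and only if this holds on the graph incidence matrices in the class. Separators of these graphs also bound the additive gap. If profits are at most one and the LP value is $N$, the gap is $O(\log N)$ when the graphs have bounded treewidth and $O(\sqrt N)$ when they exclude a fixed minor. Both rates are best possible. Under either condition we obtain a deterministic polynomial time approximation scheme (PTAS) for a sum of a fixed number of linear ratios with nonnegative coefficients, with applications to assortment optimization.

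## 1. Introduction

We study packing problems in which TU constraints are combined with $k\ge1$ budgets,

$$\begin{aligned}\text{maximize}\quad & p\cdot x\\ \text{subject to}\quad & Ax\le b\\ & w_j\cdot x\le d_j,\quad j=1,\dots,k\\ & x\in\{0,1\}^n.\end{aligned}\tag{1}$$

Here $A$ is a $\{0,1\}$ TU matrix, $b$ is a nonnegative integer vector, the budget data are nonnegative, and $p\in[0,1]^n$. Rational objectives, such as revenue under the multinomial logit (MNL) model, lead to (1) when the denominator is treated as a budget. Without budgets the LP relaxation is exact. We ask for which matrices it remains nearly exact once budgets are added.

Avadhanula et al. (2016) give a PTAS for a rational objective and one budget, provided that adjacent vertices of the TU polytope differ in a bounded number of coordinates. Berger et al. (2011), Chekuri et al. (2011) and Grandoni et al. (2014) give approximation schemes for budgeted matchings and matroid problems. Pferschy and Schauer (2009) and Bandyapadhyay (2014) treat budgeted stable sets in graphs of bounded treewidth and in planar graphs. For general $A$ and one budget, Lagrangian relaxation gives ratio $1/2-\epsilon$ (Kulik and Shachnai 2008). Doron-Arad and Shachnai (2023) show that, under the Small Set Expansion Hypothesis, $1/2$ cannot be beaten even for stable sets in bipartite graphs. Aprile et al. (2025) solve transposed network programs with a few extra rows exactly, but need the whole matrix to have bounded subdeterminants.

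**Our Contributions.** Call a simple graph a *conflict graph* of $A$ if its edge-vertex incidence matrix is a submatrix of $A$. Such a graph is bipartite. We prove that these graphs govern the relaxation of (1).

1. On a class of matrices closed under submatrices, the relaxation is asymptotically tight for every fixed $k$ exactly when it is so for stable sets in the conflict graphs of the class (Theorem 1).
2. If the conflict graphs have vertex-weighted separators of cost $O(P^\alpha)$, where $P$ is the total cost and $0<\alpha<1$, then the additive gap is $O(k^2N^\alpha)$. Separators of bounded cost give $O(k^2\log N)$ (Theorem 2).
3. When such separators can be found in polynomial time, there is a deterministic PTAS for any fixed number of budgets and nonnegative ratios (Theorem 4). This covers all $\{0,1\}$ network matrices and all totally balanced TU matrices, with arbitrary $b$.

The main step is Theorem 3, which organizes the exchanges between two feasible solutions along a single conflict graph. Its proof uses the decomposition of Seymour (1980). That decomposition normally requires pivots, which can create graphs that are not submatrices of $A$. For example, the matrix whose rows are all intervals of $\{1,\dots,n\}$ has only unions of paths as conflict graphs, although its matroid is that of a complete graph. The graph in Theorem 3 is a submatrix of $A$ itself.

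Several ingredients come from earlier work. Lemma 5 is a weighted variant of the star decomposition of Aprile and Fiorini (2022). Merging the vertices of a low-dimensional face follows Grandoni et al. (2014), and rounding digit by digit follows Lovász et al. (1986). Separators of exchange graphs appear in the local search analyses of Mustafa and Ray (2010) and Chan and Har-Peled (2012).

**Notation.** We identify sets of columns with their incidence vectors and write $w(S)=\sum_{i\in S}w_i$. The matrix $W$ has the $r=k+1$ rows $w_0=p,w_1,\dots,w_k$. Let $\mathcal Q=\{x\in[0,1]^n: Ax\le b\}$. We call its vertices *feasible sets*, without regard to the budgets.

**Outline.** Section 2 derives the tightness results from the structure theorem, which is proved in Section 3. Section 4 gives the PTAS, examples and lower bounds. Section 5 treats assortment optimization.

## 2. Budgeted Packing: LP Relaxation

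Let $\mathcal A$ be a class of $\{0,1\}$ TU matrices closed under submatrices, and let $\mathcal G$ be its class of conflict graphs. Let $g_k(\mathcal A,N)$ be the supremum of the LP value minus the integer optimum, over instances of (1) with $A\in\mathcal A$ and LP value at most $N$. Define $g_k(\mathcal G,N)$ in the same way, using only incidence matrices of graphs in $\mathcal G$ and $b=\mathbf 1$.

**Theorem 1.** *We have $g_k(\mathcal A,N)=o(N)$ for every fixed $k$ if and only if $g_k(\mathcal G,N)=o(N)$ for every fixed $k$.*

A class of graphs has *separator bound* $s$ if the following holds for every graph in it and every $P\ge1$. Given vertex costs in $[0,1]$ of total at most $P$, and arbitrary nonnegative vertex masses, some vertex set of cost at most $s(P)$ leaves only components with at most half of the total mass.

**Theorem 2.** *Suppose the conflict graphs of $A$ have separator bound $s$. Let $x\in\mathcal Q$ and $N=\max\{2,p\cdot x\}$. There is a feasible set $F$ with $WF\le Wx$ and $p(F)\ge p\cdot x-\Delta$, where*

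* *$\Delta=O(k^2N^\alpha)$ if $s(P)=O(P^\alpha)$ with $0<\alpha<1$;*
* *$\Delta=O(k^2\log N)$ if $s$ is bounded.*

*The hidden constants depend only on $s$. If the separators can be found in polynomial time, then so can $F$.*

### 2.1. Exchanges between two feasible sets

**Lemma 1.** *The following can be found in polynomial time.*

*(a) Given $y_1,\dots,y_m\in\mathbb R^r$ and $\lambda\in[0,1]^m$, a vector $\lambda'\in[0,1]^m$ with at most $r$ fractional entries and $\sum\lambda_i'y_i=\sum\lambda_iy_i$.*

*(b) Given $x\in\mathcal Q$, a convex combination $x'$ of $r+1$ feasible sets with $Wx'=Wx$.*

**Proof.** Intersect the cube, or $\mathcal Q$, with the $r$ equations and take a vertex. It lies on a face of the original polytope of dimension at most $r$. □

Fix feasible sets $X,Y$. For a row $a$ and $S\subseteq X\triangle Y$, let
$$\ell_a(S)=\max\{a(S\cap X),\,a(S\cap Y)\}.$$
A *split* of $S$ is a family of disjoint subsets $S_1,S_2,\dots$ of $S$, called *parts*, with $\sum_j\ell_a(S_j)\le\ell_a(S)$ for every row $a$. Discarding a part, or replacing it by a split of that part, gives another split.

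A split of $X\triangle Y$ with values $\lambda_j\in[0,1]$ *represents* the vector
$$(X\cap Y)+\sum_j\big(\lambda_j(S_j\cap Y)+(1-\lambda_j)(S_j\cap X)\big).$$
If all values are integers, this is a feasible set, since its load on row $a$ is at most $\max\{a(X),a(Y)\}$.

A *pairing* of $S$ matches, within the support of each row $a$, exactly $\min\{a(S\cap X),a(S\cap Y)\}$ columns of $S\cap X$ to distinct columns of $S\cap Y$. The pairs of all rows form a graph $\Pi$ on $S$.

**Lemma 2.** *Disjoint subsets of $S$, no two of which are joined by a pair, form a split.*

**Proof.** If $m_j$ pairs of row $a$ lie in $S_j$, then $\ell_a(S_j)\le a(S_j)-m_j$. Every other pair of $a$ has a column outside all the parts. So $\sum_j\ell_a(S_j)$ is at most $a(S)$ minus the number of pairs of $a$, which equals $\ell_a(S)$. □

Given weights $\mu\ge0$ on $S$, a subset is *light* if its weight is at most $\mu(S)/2$.

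**Theorem 3.** *Suppose every single column of $S$ is light. In polynomial time one can find*

* *a pairing $\Pi$ of $S$ and a set $D_0$ of at most 30 columns,*
* *a possibly empty conflict graph $G$ of $A$ with bipartition $(V_X,V_Y)$, and*
* *a partition of $S$ into* clusters *$C_u$, $u\in V(G)$, and light* pieces*, each piece being attached to no vertex, to one vertex, or to both ends of an edge,*

*such that the following hold in $\Pi-D_0$.*

*(i) Every pair lies inside a cluster or piece, joins the clusters of adjacent vertices, or joins a piece to the cluster of a vertex to which it is attached.*

*(ii) Each $C_u$ lies in a light set $B_u$, and a set $D_u$ of at most six columns meets all pairs leaving $B_u$.*

*(iii) Each vertex marks at most two of its edges. If $uu'$ is unmarked and $u\in V_X$, then every pair joining $C_u$ to $C_{u'}$ has its $X$-column in $C_u$.*

Let $\omega(u)$ be the weight of $C_u$ plus that of the pieces attached to $u$. These masses sum to at most $2\mu(S)$.

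### 2.2. Tightness of the LP relaxation

**Proof of Theorem 1.** Necessity holds because the incidence matrices of graphs in $\mathcal G$ belong to $\mathcal A$. For sufficiency, fix $k$.

*Step 1: halving weights on a graph.* For all $q$ and $\eta>0$ there is $\delta>0$ with the following property. If $G\in\mathcal G$ and $\nu_1,\dots,\nu_q$ are nonnegative vertex weights with entries at most $\delta$ and totals at most 4, then some stable set $I$ satisfies
$$\nu_i(V)/2-\eta\le\nu_i(I)\le\nu_i(V)/2\quad\text{for all }i.$$
Indeed, use the upper bounds as budgets and $\sum_i\nu_i/(q\delta)$ as profit. The all-$\frac12$ vector is LP optimal and has value at most $2/\delta$. For an optimal $I$, the deficits therefore sum to at most $q\delta\,g_q(\mathcal G,2/\delta)$, which tends to zero with $\delta$.

*Step 2: one level of exchange.* Fix feasible sets $X,Y$. In this step and the next, rescale the rows of $W$ so that $w_j(X\triangle Y)\in\{0,1\}$, and put $\mu=\sum_jw_j$. We claim that for each $\eta>0$ there is a constant $\gamma$ such that every $S\subseteq X\triangle Y$ of positive weight has a partition into light parts, a set $S_0$, and a set $D$ of at most $\gamma$ columns, with the following property. Some $F_0\subseteq S_0$ satisfies
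$$|w_j(F_0)-w_j(S_0)/2|\le5\eta\,\mu(S)\quad\text{for all }j,\tag{2}$$
and the light parts together with the single columns of $F_0$ form a split of $S$.

Scale so that $\mu(S)=1$. If some column is not light, let it be $D$ and let the rest be one light part. Otherwise apply Theorem 3.

For an edge $e$ of $G$, let $N_e$ consist of the pieces attached to both ends of $e$ and the clusters of the vertices that mark $e$. Put $y(e)=\mu(N_e)$, so that $\sum_ey(e)\le2$. Take $\delta$ from Step 1 with $q=4r+1$. Let $Z$ be the set of vertices $u$ with $\omega(u)+\sum_{e\ni u}y(e)>\delta$. Then $|Z|\le6/\delta$, and we put $D=D_0\cup\bigcup_{u\in Z}D_u$.

The light parts are the components of $\Pi-D$ that lie in one piece or in some $B_u$ with $u\in Z$. Let $S_0$ be the rest of $S\setminus D$. By (i) and (ii), each column of $S_0$ lies in the cluster of a vertex outside $Z$, or in a piece attached to such a vertex. Assign each such piece to one such vertex. This partitions $S_0$ into sets $S_u$, $u\notin Z$, of weight at most $\delta$. Pairs between different sets $S_u$ follow edges of $G-Z$.

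Apply Step 1 to $G-Z$. One weight is the $y$-degree in $G-Z$. The other $4r$ are $u\mapsto w_j(S_u\cap X)$ and $u\mapsto w_j(S_u\cap Y)$, each restricted to $V_X$ or to $V_Y$. Select $S_u\cap X$ if $u\in(V_X\cap I)\cup(V_Y\setminus I)$, and select $S_u\cap Y$ otherwise. The selected $w_j$-weight is within $4\eta$ of $w_j(S_0)/2$.

Suppose both columns of a pair are selected. The pair then joins $S_u$ to $S_{u'}$, where $u\in V_X$ and $u'\in V_Y$ are adjacent and are either both in $I$ or both outside it. As $I$ is stable, both are outside, so the pair has its $Y$-column in $S_u$. By (i) and (iii), it meets $N_{uu'}$.

The edges of $G-Z$ that miss $I$ have total $y$-weight at most $\eta$, because $I$ is stable and carries half of the total $y$-degree up to $\eta$. Remove their sets $N_e$ from the selection to obtain $F_0$. Then (2) holds, $F_0$ contains no pair, and Lemma 2 proves the claim.

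*Step 3: merging two sets.* For each $\epsilon>0$ there is a constant $\gamma'$ such that any feasible $X,Y$ can be merged into a feasible $F$ with
$$WF\le(1+\epsilon)\frac{WX+WY}{2},\qquad p(F)\ge(1-\epsilon)\frac{p(X)+p(Y)}2-\gamma'.$$
If $\mu(X\triangle Y)=0$, take $F=X$. Otherwise fix an integer $d$. Apply Step 2 to $X\triangle Y$, and recursively to every light part of weight more than $2^{-d}\mu(X\triangle Y)$. There are at most $d$ generations, each with at most $2^d$ disjoint sets. Hence the sets $D$ contain at most $\gamma'=d2^d\gamma$ columns in all, and the errors in (2) sum to at most $5\eta dr$.

Select all the sets $F_0$ and give each remaining light part the value $\frac12$. By Lemma 1(a), make all but $r$ of these values integral, and discard the fractional parts. This adds an error of at most $r^22^{-d}$. Choose $d$, and then $\eta$, so that the total error is at most $\epsilon/2$. In the original units this is at most $\epsilon\,w_j(X\triangle Y)/2$ for row $j$. The columns in the sets $D$ only lower $WF$, and each has profit at most one.

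*Step 4: rounding.* Let $0<\epsilon<1$. By Lemma 1(b), take an LP optimum of the form $x=\sum_{i=0}^r\lambda_iX_i$. Choose $J$ with $2^J\ge(r+1)/\epsilon$ and put $n_i=\lceil(1-\epsilon)\lambda_i2^J\rceil$, so that $\sum_i n_i\le2^J$. For $\lambda_i>0$ let $\theta_i=(1-\epsilon)\lambda_i2^J/n_i\le1$. Lemma 1(a) gives $X_i'\subseteq X_i$ with $WX_i'\le\theta_iWX_i$ and $p(X_i')\ge\theta_ip(X_i)-r$.

List $n_i$ copies of each $X_i'$, pad the list to length $2^J$ with empty sets, and merge along a binary tree using Step 3 with accuracy $\epsilon/J$. The result satisfies
$$WF\le(1-\epsilon)e^{\epsilon}\,Wx\le Wx,\qquad p(F)\ge(1-\epsilon)^2\,p\cdot x-r-J\gamma'.$$
Thus $g_k(\mathcal A,N)\le2\epsilon N+O(1)$ for every $\epsilon$. □

### 2.3. Rates from separators

We may take $s$ to be a constant or a constant multiple of $P^\alpha$.

**Lemma 3.** *If $p(S)\le P$ and $P\ge1$, then $S$ has a split into parts of profit at most $p(S)/2$ that omits profit at most $30+24s(P)$.*

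**Proof.** If $p(S)<2$, omit everything. Otherwise apply Theorem 3 with $\mu=p$. Give $u$ the cost $c(u)=\min\{1,p(C_u)\}$ and the mass $\omega(u)$. One separator leaves components of mass at most $p(S)$, and at most three of them have mass above $p(S)/2$. Subgraphs of conflict graphs are conflict graphs, so we may separate these too. We obtain $Z$ with $c(Z)\le4s(P)$ such that every component of $G-Z$ has mass at most $p(S)/2$.

Delete $D_0$. For each $u\in Z$, delete $C_u$ if $p(C_u)\le1$, and delete $D_u$ otherwise. This costs at most $30+6c(Z)$. A remaining component of $\Pi$ that meets $C_u$ for some $u\in Z$ lies in $B_u$. Any other component lies in one piece, or in the clusters and attached pieces of one component of $G-Z$. All are light, and Lemma 2 applies. □

Put $\Phi(P)=1+\sum_{i\ge0:\,2^i<P}\big(30+24s(2^{-i}P)\big)$.

**Lemma 4.** *If $p(X\triangle Y)\le P$, there is a feasible $F$ with $WF\le(WX+WY)/2$ and $p(F)\ge(p(X)+p(Y))/2-r\Phi(P)$.*

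**Proof.** Start with the single part $X\triangle Y$ and the value $\frac12$. At the start of round $i=0,1,\dots$, every part with a fractional value has profit at most $2^{-i}P$. Apply Lemma 1(a) to these parts, leaving at most $r$ of them fractional and preserving the image under $W$ of the represented vector. If $2^{-i}P\le1$, discard the fractional parts and stop. Otherwise split each by Lemma 3, and let the new parts inherit its value. Omitting columns never increases the image under $W$, and the profit lost is at most $r\Phi(P)$. □

**Proof of Theorem 2.** Take the convex combination from Lemma 1(b). Round its coefficients down to multiples of $2^{-J}$, where $2^J\ge(r+1)n$, and give the remainder to the empty set. This loses profit at most one. Expand the $r+2$ coefficients in binary.

For $j=J,\dots,1$, the number of terms with coefficient $2^{-j}$ is even, because all coefficients sum to one. Merge these terms in pairs by Lemma 4, giving each result the coefficient $2^{1-j}$. By induction, each level has at most $r+2$ merges. The current combination always has profit at most $N$, so two sets merged at level $j$ have total profit at most $2^jN$. At the end one set remains, and the loss is at most
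$$1+r(r+2)\sum_{j\ge1}2^{1-j}\Phi(2^jN).$$
In the two cases of the theorem, $\Phi(P)$ is $O(P^\alpha)$ or $O(\log P)$ for $P\ge2$. The bounds follow. Apart from finding separators, every step takes polynomial time. □

## 3. Structure of Exchanges

We now prove Theorem 3. We use the following standard facts; see Schrijver (1986) and Truemper (1992), also for their polynomial time versions. A *triangle* is a three-element circuit of a matroid.

* **(F1)** An integer kernel vector of a TU matrix is a sum of support-minimal $\{0,\pm1\}$ kernel vectors that agree with it in sign (Tutte 1965).
* **(F2)** A regular matroid that is not graphic, cographic or $R_{10}$ is a 1-, 2- or 3-sum of two smaller regular matroids (Seymour 1980).
* **(F3)** Suppose the spans of two regular families of binary vectors meet in a space of dimension at most two, all of whose nonzero vectors belong to both families. Then their union is regular (Brylawski 1975).
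* **(F4)** A regular family of binary vectors that contains the unit vectors has a TU signing. By Camion's theorem, it is unique up to negating rows and columns. Signing preserves ranks.

Restrict $A$ to $S$ and negate the columns in $X$, obtaining $\tilde A$. A pairing now matches $+1$ entries with $-1$ entries. Let $h(y)$ be the sum of the coordinates of $y$.

Apply (F1) to the kernel vector $(\mathbf 1,-\tilde A\mathbf 1)$ of $[\tilde A\ I]$. This partitions $S$ into classes. The sums of any one row over the classes lie in $\{0,\pm1\}$ and never have opposite signs. Hence pairings of the classes combine into a pairing of $S$.

Pair the light classes arbitrarily and make them unattached pieces. At most one class is not light. We restrict to it, keeping the original meaning of "light". By support-minimality,
$$h(a)\in\{0,\pm1\}\text{ for every row }a,\quad\text{and the rows with }h(a)=0\text{ span }\ker h.\tag{3}$$

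### 3.1. A star decomposition

Let $E$ be the family of nonzero rows and unit vectors.

**Lemma 5.** *One can find a set $M$ of pairwise nonparallel nonzero vectors such that the matrix with rows $E\cup M$ is TU, a partition $E_1,E_2,\dots$ of $E$, and sets $T_i\subseteq M$, each empty, a singleton or a triangle, with the following properties.*

*(a) $\operatorname{span}(E_i\cup T_i)\cap\operatorname{span}\big(M\cup\bigcup_{j\ne i}E_j\big)=L_i$, where $L_i=\operatorname{span}T_i$.*

*(b) The* block *$B_i$, consisting of the columns whose unit vectors lie in $E_i$, is light.*

*(c) The matroid of $M$ is graphic, or is $R_{10}$, or is the cographic matroid of a connected graph in which every three-edge minimal cut isolates a vertex.*

**Proof.** Work modulo 2. Initially let $M$ be the set of distinct vectors of $E$. Let each $E_i$ be one element, and let $T_i$ consist of its vector. Then (a) and (b) hold and $E\cup M$ is regular.

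Suppose (c) fails. Then there are regular sets $M',M''$, each smaller than $M$, such that $M\subseteq M'\cup M''\subseteq\operatorname{span}M$, their spans meet in dimension at most two, and $T=M'\cap M''$ is the set of nonzero vectors in that intersection. This is (F2), except when $M$ is cographic with a three-edge minimal cut $T$ that has at least two vertices on each side. In that case let each set consist of $T$ and the edges on one side. Their ranks sum to $\operatorname{rank}M+2$, as required.

Each $T_i$ lies in $M'$ or in $M''$, since two elements of a triangle span the third. Assign $i$ to a set containing $T_i$. One of the two sets, say $M''$, receives blocks whose union is light. Merge the classes assigned to $M''$ into one class, give it the set $T$, and replace $M$ by $M'$.

Property (a) persists for the unmerged classes. For the new class, write a vector in the intersection in both ways as a sum of contributions from the old classes and from $M'$ or $T$. By the old property (a), the contribution of each $E_j$ lies in $L_j$. So the vector lies in $\operatorname{span}M'\cap\operatorname{span}M''=\operatorname{span}T$.

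Regularity persists by (F3): glue $M'$ to $M''$, and then glue on the old families $E_i\cup T_i$ one at a time. Since $M$ shrinks, the process stops. Finally, use (F4) to sign the vectors consistently with $\tilde A$. □

Write $y_j$ for the vector $y$ with its coordinates outside $B_j$ set to zero. Let $U_j$ be the subspace of $L_j$ supported in $B_j$. The *outer part* of a row $a\in E_i$ is $\sigma=a-a_i$. An element of $T_i$ is *inner* if it is supported in $B_i$, and *outer* if it vanishes on $B_i$. An element of $M$ is *crossing* if $h$ is nonzero on it.

**Lemma 6.** *(a) We have $\operatorname{span}M=\bigoplus_jU_j$. For any set $J$ of columns, the subspace of $L_i$ supported in $J$ is spanned by elements of $T_i$.*

*(b) For a row $a\in E_i$, the outer part is zero or, up to sign, an outer element of $T_i$. For $j\ne i$, the vector $a_j$ is zero or, up to sign, an inner element of $T_j$.*

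*(c) On $M$, the function $h$ takes values in $\{0,\pm1\}$. The crossing elements, if there are any, form a cocircuit.*

**Proof.** (a) If $y\in\operatorname{span}M$, then Lemma 5(a) applied to $y=\sum_jy_j$ gives $y_j\in U_j$. The second claim needs proof only when $T_i$ is a triangle and the subspace is a line. Outside $J$, the elements of $T_i$ are then three $\{0,\pm1\}$ vectors of rank one with a vanishing signed sum. So one of them is zero there.

(b) Lemma 5(a) gives $a_j\in L_j$ for $j\ne i$. Hence $\sigma\in\operatorname{span}M$, and then $\sigma\in L_i$. Each of these vectors is the restriction of $a$ to some set $J$ of columns. By (a), it is spanned by the elements of the relevant $T_j$ or $T_i$ supported in $J$. A TU matrix of rank one or two has at most one or three nonzero rows, respectively, up to sign. The claim follows.

(c) Choose a basis of $\ker h$ among the rows, using (3). The determinant of this basis together with a vector $y$ is a fixed multiple of $h(y)$. Taking $y$ to be a unit vector shows that the multiple is $\pm1$. Total unimodularity gives the first claim.

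Now let $y\in\operatorname{span}M\cap\ker h$. Expand $y$ in rows with $h=0$. By Lemma 5(a), the contribution of $E_i$ lies in $L_i\cap\ker h$. This space is spanned by noncrossing elements of $T_i$, because every triangle has a noncrossing element. Thus the noncrossing elements span $\operatorname{span}M\cap\ker h$. □

For a row $a\in E_i$ with $h(a)\ne0$, add a dummy entry $-h(a)$ and count it in $B_i$. The entries of $a$ in $B_i$ then sum to $-h(\sigma)$. We will match all entries of the row and then drop the pair containing the dummy. Rows with $\sigma=0$ are paired inside $B_i$.

For each inner element, *designate* one column where it equals $+1$ and one where it equals $-1$, whenever these exist. Both pairings below obey two rules for a row $a\in E_i$.

* A pair joining two blocks uses a designated column in each of them other than $B_i$.
* Such a pair involves $B_i$ only if $\sigma$ is crossing, and its other column then depends only on $i$ and $\pm\sigma$.

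Consequently, at most six columns meet all pairs leaving a block $B_j$: two for each inner element of $T_j$ and one for each outer element. We say that these columns *seal* the block.

### 3.2. The cographic and $R_{10}$ cases

Choose a basis of each $U_j$ from $T_j$, using at most one crossing element. Let $\Lambda$ be the union of these bases, and let $\Lambda_1$ be its set of crossing elements. Write $\sigma\in M$ as $\sum_{f\in\Lambda}\beta_f f$. The nonzero block sums $h(\sigma_j)$ are exactly the nonzero numbers $\beta_fh(f)$ with $f\in\Lambda_1$. Call these the *terms* of $\sigma$.

We construct a graph $H_0$ on $\Lambda_1$ of treewidth at most four with two properties.

* The terms of each $\sigma$ can be matched in opposite signs along edges of $H_0$, leaving one unmatched if $\sigma$ is crossing and none otherwise.
* For each $T_i$, the unmatched terms of its crossing elements are equal or adjacent.

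For $R_{10}$, which has rank five and no triangles, take the complete graph.

In the cographic case, identify $M$ with the arcs of a connected digraph whose signed cuts generate the linear relations of $M$. Then $\Lambda$ is the complement of a spanning tree, which we root. By Lemma 6(c), $h$ is zero, in which case there are no terms, or $h$ is a unit circulation around a cycle $\Gamma$.

An element of $\Lambda_1$ is its own unmatched term. For a tree edge $\sigma$, consider the set of vertices below it. The terms of $\sigma$ correspond to the edges of $\Gamma$, other than $\sigma$, that enter or leave this set. Entering and leaving edges have opposite signs. Match each entering edge of $\Gamma$ with the next leaving edge. If $\sigma\in\Gamma$, its partner is the unmatched term.

Form a graph on the edges of $\Gamma$ by joining consecutive edges and matched edges. The vertex sets below tree edges are nested or disjoint, so the same is true of the maximal stretches of $\Gamma$ inside them. The graph is therefore outerplanar. Contract each tree edge of $\Gamma$ with its partner to obtain $H_0$. By Lemma 5(c), the crossing edges of a triangle are consecutive on $\Gamma$, so both properties hold.

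Now add a vertex $i$ for each block, adjacent to the unmatched terms of the crossing elements of $T_i$. Its neighbors form a clique of size at most two, so the treewidth stays at most four. Contract each $f\in\Lambda_1$ with the adjacent vertex of the block that supports it. This gives a graph $H$ on the blocks of treewidth at most four.

For a row $a\in E_i$, pair entries within each block, leaving one over where the block sum is nonzero. Outside $B_i$, leave a designated column. Pair the leftovers according to the matching of terms, with the unmatched term going to $B_i$. All pairs between blocks follow edges of $H$.

Some set of at most five blocks separates $H$ into components whose unions are light. Let $D_0$ seal these blocks. Take them and the components as pieces, and let $G$ be empty. This proves Theorem 3 in these cases.

### 3.3. The graphic case

Identify $M$ with the arcs of a connected digraph whose signed cycles generate the linear relations of $M$. For vertices $u,u'$, let $[uu']$ be the signed sum of the vectors along any path from $u$ to $u'$. By Lemma 6(c), there are *levels* $\varphi(u)\in\{0,1\}$ with $h([uu'])=\varphi(u')-\varphi(u)$.

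**Cells and ports.** If $U_j$ is spanned by one edge, call that edge a *cell*. If $U_j$ is spanned by a triangle, call the triangle a cell, unless two of its edges have disjoint supports. In that event these two edges are the cells.

Distinct cells have disjoint supports. By Lemma 6(a), the vertex-cell incidence graph $\mathcal T$ is a tree. The vector $[uu']$ is a sum of *steps*, one edge from each cell on the path from $u$ to $u'$ in $\mathcal T$.

For a cell $c$ and a vertex $v$ of $c$, some column is nonzero in every vector $[vq]$ with $q\in c\setminus\{v\}$. These vectors agree in that column, since their difference has entries in $\{0,\pm1\}$. Call such a column a *port* of $c$ at $v$.

**Homes and links.** We give a block a *home* vertex in three cases.

1. The block has two cells. Its home is their common vertex.
2. $T_j$ is a triangle and $\dim U_j=1$. The map $y\mapsto y_j$ on $L_j$ has a one-dimensional kernel, so $T_j$ has exactly one outer edge by Lemma 6(a). The home is the common vertex of the inner and outer edges.
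3. $U_j=0$ and $T_j$ has a crossing edge. The home is a vertex common to all its crossing edges.

In each case the home lies on every cell of the block and on every crossing outer edge of $T_j$. A block without a home has no crossing outer edge.

A block with home $v$ is a *link* if $T_j$ is a triangle $vqq'$ and the paths in $\mathcal T$ from $v$ to $q$ and to $q'$ begin with different cells. This always holds in cases 1 and 2. For a link, the vectors $\tau=[vq]$ and $\tau'=[vq']$ have disjoint supports, and each is inner or outer.

**The pairing.** Let $a\in E_i$ have outer part $\sigma=[u_0u_m]\ne0$. Follow its steps from $u_0$ to $u_m$. Regard the entries in $B_i$, including any dummy, as a *closing step* back to $u_0$. The entries of each step sum to its change in level.

If $\sigma$ is not crossing, let the *base level* be $\varphi(u_0)$. Otherwise let it be the level of the end of $\sigma$ that is not the home of $B_i$. At each vertex of this closed walk that is not at the base level, pair an entry of the arriving step with an entry of the departing step. Their signs are $(+,-)$ at level 1 and $(-,+)$ at level 0. Steps on cells contribute designated columns.

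These entries exist. A step with one end off the base level has a surplus of the required sign. A step with both ends off it lies on a cell, so it is nonzero and has sum zero. The remaining entries of each step are balanced, and we pair them within the step. The two rules of Section 3.1 hold. Moreover, a pair made at a vertex $u$ involves only blocks that have a cell at $u$ or have home $u$.

**The center.** Place the weight of each block at its home, or at its cell if it has no home. No pair leaves a block that has neither, and we make it an unattached piece. Choose a node of $\mathcal T$ whose removal leaves only light components.

Suppose this node is a cell. Let $D_0$ seal its block. As pieces take that block and, for each component, the union of the other blocks placed there. No surviving pair joins two pieces, and we finish with $G$ empty.

So assume the node is a vertex $v$, and let $D_0=\emptyset$.

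**The graph.** The graph $G$ has a vertex for each cell at $v$, represented by a port. Join two such cells by a *direct edge* if the outer part of some row passes through $v$ using both.

Next consider a link $B_i$ with home $v$. Let $c,c'$ be the first cells of $\tau,\tau'$. Call two columns neighbors if some row of $E_i$ is nonzero on both, and let $d$ denote distance from $\operatorname{supp}\tau$.

If $\operatorname{supp}\tau'$ is reachable, take a shortest path $z_0,\dots,z_{\ell+1}$ from $\operatorname{supp}\tau$ to $\operatorname{supp}\tau'$. Its interior columns lie in $B_i$, and every vector of $M$ vanishes on them. We arrange that its ends are the chosen ports:

* If $\tau$ is inner, it is the cell $c$, and we choose $z_0$ as its port.
* If $\tau$ is outer, each row of $E_i$ is nonzero on all or none of its support. So we may replace $z_0$ by the port chosen for $c$.

Treat $\tau'$ in the same way, and add the path to $G$.

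Divide $B_i$ into layers $0,\dots,\ell+1$ according to $\min\{d,\ell+1\}$. Layers $1,\dots,\ell$ are the clusters of $z_1,\dots,z_\ell$. Layer 0 is the cluster of $c$ if $\tau$ is inner, and is empty otherwise. Layer $\ell+1$ is the cluster of $c'$ if $\tau'$ is inner. Otherwise it is a piece attached to $z_\ell$ and $z_{\ell+1}$. Each vertex whose cluster is one of these layers marks its edges on this path.

If $\operatorname{supp}\tau'$ is not reachable, divide $B_i$ into its reachable and unreachable columns. The first set is the cluster of $c$ if $\tau$ is inner, and a piece attached to $c$ otherwise. Treat the second set likewise with $\tau'$ and $c'$.

Every other cell at $v$ has its whole block as its cluster. For each cell $c$ at $v$, the remaining blocks placed in the component of $\mathcal T-v$ containing $c$ form one piece attached to $c$. Finally, each block with home $v$ that is not a link is a piece, attached to the common first cell of its crossing edges.

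**Properties (i) and (ii).** All pieces are light. Every cluster lies in one block, so sealing gives (ii). For (i), there are five kinds of pairs.

* A pair within a step on a cell lies in one cluster or piece.
* A pair within the row's own block lies in one cluster or piece, or joins consecutive layers of a link.
* A pair made at $u\ne v$ lies within $C_c$ and the piece formed from the component of $\mathcal T-v$ containing $u$, where $c$ is the cell at $v$ in that component.
* A pair made at $v$ between two cells follows a direct edge.
* A pair made at $v$ by a closing step joins a block with home $v$ to the first cell of $\sigma$. If the block has been divided into layers, its column lies in layer 1 when $\sigma=\pm\tau$, and in layer $\ell$ or $\ell+1$ when $\sigma=\pm\tau'$. In the other cases the column lies in a piece attached to that cell.

This proves (i). It also shows that a pair between clusters over an unmarked edge is made at $v$ between two cells.

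**$G$ is a conflict graph.** Its vertices are represented by distinct columns. We show that each edge has a row that is nonzero on exactly its two ends among these columns.

Consider a row $a\in E_i$ giving a direct edge. Its outer part is nonzero on exactly the two relevant ports, so it suffices to show that $B_i$ contains no chosen column. If $B_i$ has a cell, we are in case 2. The outer edge then starts at the home and its path avoids that cell, so it has no vertex of the cell in its interior. Thus the cell is not at $v$, and $B_i$ contains no chosen column. If $B_i$ has no cell, it could contain a chosen column only as a link with home $v$. But then $\sigma=\pm(\tau'-\tau)$, so $\ell=0$ and there are no interior columns.

Now consider a row giving an edge of a link path. It is nonzero on exactly two columns of that path, because the path is shortest. Outside its block it agrees with zero or with one of $\pm\tau,\pm\tau',\pm(\tau'-\tau)$, so it meets no other chosen column.

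**Property (iii).** For the chosen port $z$ of a cell $c$, let $\kappa_z$ be the common entry in column $z$ of the vectors $[vq]$, $q\in c\setminus\{v\}$. The row of a direct edge has entry $-\kappa_z$ at the arriving port and $\kappa_{z'}$ at the departing port. So it is orthogonal to $\kappa$.

Extend $\kappa$ from $z_0$ along each link path so that the rows of the path are orthogonal to it. This agrees with the value already given at $z_{\ell+1}$. Indeed, on the columns of the path, those rows and $\tau'-\tau$ form a square TU matrix whose nonzero entries form a single cycle. Its determinant lies in $\{0,\pm2\}$ and is therefore zero. So the extension is also orthogonal to $\tau'-\tau$, as required.

Since $A$ is nonnegative, all nonzero entries in column $z$ of $\tilde A$ have the same sign $\chi_z$. Hence $\kappa_z\chi_z$ takes opposite values at the ends of every edge, and defines a bipartition of $G$. In a pair made at $v$ between two cells, the departing cell has $\kappa_z\chi_z=1$. It contributes the negative entry, that is, the $X$-column, exactly when $\varphi(v)=1$. So the $X$-column always lies on the same side of the bipartition, which we name $V_X$.

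All the constructions take polynomial time. This completes the proof of Theorem 3. □

## 4. Extension to Rational Objectives

We now replace the objective of (1) by
$$\sum_{j=1}^q\frac{a_{j0}+a_j\cdot x}{c_{j0}+c_j\cdot x},\tag{4}$$
where all coefficients are nonnegative and $c_{j0}>0$. The problem of Avadhanula et al. (2016), with nonnegative data, is the case $q=k=1$.

### 4.1. A PTAS

**Theorem 4.** *Fix $k$ and $q$. Suppose the conflict graphs of $\mathcal A$ have separator bound $O(P^\alpha)$ for some $0<\alpha<1$, with separators computable in polynomial time. Then maximizing (4) subject to the constraints of (1), with $A\in\mathcal A$, admits a deterministic PTAS.*

**Proof.** Let $X^*$ be optimal and $0<\epsilon<1$. By geometric enumeration, guess numbers $\beta_j,\gamma_j$ with
$$\beta_j\le a_j(X^*)\le(1+\epsilon)\beta_j,\qquad \gamma_j/(1+\epsilon)\le c_{j0}+c_j(X^*)\le\gamma_j.$$
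Put $\bar p=\sum_{j:\beta_j>0}a_j/\beta_j$, so that $\bar p(X^*)\le2q$. For a constant $\delta>0$, guess the at most $2q/\delta$ columns of $X^*$ with $\bar p_i>\delta$. Fix them to one, and fix all other columns with $\bar p_i>\delta$ to zero.

Find a fractional $x$ that respects these choices and satisfies the constraints of (1), together with $\beta_j\le a_j\cdot x\le(1+\epsilon)\beta_j$ and $c_{j0}+c_j\cdot x\le\gamma_j$. Such a point exists for the correct guesses.

Apply Theorem 2 to the free columns with profit $\bar p/\delta$, treating the $a_j$ and $c_j$ as additional budgets. No budget, numerator or denominator increases. The value of $\bar p$ falls by $O(\delta^{1-\alpha})$, which is at most $\epsilon$ for small $\delta$. Since no $a_j\cdot x$ increases, each falls by at most $\epsilon\beta_j$. Every ratio is therefore at least $(1-\epsilon)/(1+\epsilon)^2$ times its value at $X^*$. □

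### 4.2. Examples of classes with small separators

Graphs of treewidth at most $t$ have separator bound $t+1$. For fixed $t$, the separators can be found by enumeration. For excluded minors we add vertex costs to the argument of Alon et al. (1990). The planar case is due to Djidjev (2000).

**Lemma 7.** *Graphs with no $K_t$ minor have separator bound $t^{3/2}\sqrt P$, with separators computable in polynomial time.*

**Proof.** Let $c$ denote the costs and put $\rho=\sqrt{tP}$. Let $R$ be a connected subgraph with nonempty vertex subsets $A_1,\dots,A_m$, where $1\le m<t$. We first find $Y\subseteq R$ of cost at most $\rho$ that either is connected and meets every $A_i$, or leaves no component of $R-Y$ meeting all of them.

Take $m$ copies of $R$, and allow moves from copy $i$ to copy $i+1$ at vertices of $A_{i+1}$. Let $d(z)$ be the least cost of a walk from $A_1$ in the first copy to the node $z$, including its ends. If a node of the last copy has $d\le\rho$, project its walk to $R$. Otherwise, for each $\theta\in(0,\rho)$, the nodes with $d(z)-c(z)<\theta\le d(z)$ meet all walks to the last copy. Their cost, averaged over $\theta$, is at most $m\sum_uc(u)^2/\rho\le\rho$. Project the cheapest such set.

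Call a set heavy if it has more than half of the mass. We maintain a heavy connected set $R$ and disjoint, connected, pairwise adjacent sets $C_1,\dots,C_m$ outside it. They cover the neighborhood $N(R)$ and satisfy $c(C_i\cap N(R))\le\rho$. Necessarily $m<t$. Start with a heavy component and $m=0$; if there is none, we are done.

Discard any $C_i$ not adjacent to $R$. Let $A_i$ be the set of neighbors of $C_i$ in $R$, and find $Y$ as above, taking a single vertex if $m=0$. If $R-Y$ has no heavy component, output $N(R)\cup Y$, which costs at most $t\rho$. Otherwise let $R'$ be the heavy component.

If $Y$ is connected and meets every $A_i$, add it to the family and replace $R$ by $R'$. Otherwise $R'$ misses some $A_i$. Enlarge $C_i$ by all vertices reachable from it through $R\setminus R'$. Replace $R$ by the component of its remainder that contains $R'$. The enlarged $C_i$ touches the new $R$ only along edges from $Y$ to $R'$. In both cases the invariant holds and $R$ shrinks. □

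**Corollary 1.** *For fixed $k$, we have $g_k(\mathcal A,N)=O(\log N)$ if the conflict graphs have bounded treewidth, and $g_k(\mathcal A,N)=O(\sqrt N)$ if they exclude a fixed minor. Theorem 4 applies in both cases.*

Let $M(A)$ be the matroid of the rows of $A$ and the unit vectors. Let $\hat H$ be the *cone* of a graph $H$, obtained by adding a vertex adjacent to all others. The incidence matrix of a bipartite graph $G$ has the graphic matroid of $\hat G$ as its matroid. Deleting a row of $A$ deletes an element of $M(A)$, and deleting a column contracts one. Hence, if $H$ is a minor of a conflict graph of $A$, the matroid of $\hat H$ is a minor of $M(A)$.

**Network matrices.** Here $M(A)$ is cographic, so it has no minor equal to the graphic matroid of $K_5$. The conflict graphs therefore have no $K_4$ minor and have treewidth at most two. Examples are matrices whose columns are intervals and matrices whose rows form two laminar families.

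**Totally balanced TU matrices.** These contain no incidence matrix of a cycle, so their conflict graphs are forests. Examples are matrices whose rows are intervals, or vertical paths in a rooted tree. This class excludes no graphic matroid as a minor.

### 4.3. Lower bounds

**Lemma 8.** *With one budget, the gap is $\Omega(\log N)$ on forests, $\Omega(\sqrt N)$ on planar bipartite graphs, and $\Omega(N)$ on bipartite graphs.*

**Proof.** Let $H=(V,E)$ have maximum degree at most four, and subdivide each edge once. Give an original vertex $u$ profit $(\deg u+1)/5$ and each new vertex profit $2/5$. Allow at most $B\le|V|$ original vertices. The LP value is at most $2|V|$.

Assigning $B/|V|$ to original vertices and $1-B/|V|$ to new ones gives profit $(2|E|+B)/5$. A stable set with original vertices $U$ has profit at most $(2|E|+|U|-|\partial U|)/5$, where $\partial U$ is the edge cut of $U$ in $H$. So the gap is at least
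$$\tfrac15\min_{|U|\le B}\big(B-|U|+|\partial U|\big).$$

For the $m\times m$ grid and $B=\lfloor m^2/2\rfloor$, this is $\Omega(m)$, since every $U$ with $B/2\le|U|\le B$ has $|\partial U|=\Omega(m)$.

For the complete binary tree with $d$ levels, put $\rho=\lfloor d/10\rfloor$. If $|\partial U|\le\rho$, then $|U|$ is a signed sum of at most $\rho+1$ numbers $2^j-1$ with $1\le j\le d$. There are at most $\binom{2d+\rho+1}{\rho+1}=O(2^{0.6d})$ such sums. For large $d$, some $B\in\{0,\dots,2^d-1\}$ is at distance more than $\rho$ from all of them. This gives a gap of $\Omega(d)$.

Finally, take $K_{m,m^2}$ with unit profits and allow $m$ vertices from the larger side. The integer optimum is $m$, and the LP value lies between $2m-1$ and $2m$. □

For classes that are also closed under matroid minors, only three growth exponents remain.

**Corollary 2.** *Fix $k\ge1$ and a minor-closed class $\mathcal M$ of regular matroids. Let $\mathcal A$ consist of the $\{0,1\}$ TU matrices with $M(A)\in\mathcal M$.*

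*(a) If $\mathcal M$ omits the cone of some planar graph, then $g_k(\mathcal A,N)=O(\log N)$. This is tight if $\mathcal M$ contains the cones of all forests.*

*(b) If $\mathcal M$ contains the cones of all planar graphs but not all graphic matroids, then $g_k(\mathcal A,N)=\Theta(\sqrt N)$.*

*(c) If $\mathcal M$ contains all graphic matroids, then $g_k(\mathcal A,N)=\Theta(N)$.*

**Proof.** In (a), the conflict graphs exclude a planar minor, so they have bounded treewidth (Robertson and Seymour 1986). In (b), they exclude a clique minor. Apply Corollary 1 and Lemma 8. □

We do not determine when the gap in (a) is bounded. We also do not know whether the graph condition in Theorem 1 is equivalent to a separator condition.

## 5. Applications: Assortment Optimization over MNL

Suppose customers belong to $q$ classes. Class $j$ has probability $\theta_j$, attraction values $v_{ji}\ge0$ and no-purchase value $v_{j0}>0$. If product $i$ earns $r_i\ge0$, the expected revenue of assortment $x$ is
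$$\sum_{j=1}^q\theta_j\frac{\sum_ir_iv_{ji}x_i}{v_{j0}+\sum_iv_{ji}x_i},$$
which has the form (4). Désir et al. (2022) give approximation schemes for this model under a capacity constraint. For fixed $q$, Corollary 1 gives a deterministic PTAS under any fixed number of capacity constraints together with any one of the following systems.

**Joint assortment and display.** There is a variable for each product and display segment. Each product is shown at most once, and each segment has a cardinality limit. Further limits may be placed on nested product categories and on nested groups of segments. The rows form two laminar families, so $A$ is a network matrix. The number of segments may be part of the input, whereas it enters the exponent of the running time in Avadhanula et al. (2016).

**Limits on overlapping price bands.** Products are ordered by price, and any collection of price intervals has cardinality limits. The rows are intervals, so the conflict graphs are forests.

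**Offers that occupy a shared resource.** Each offer reserves one unit of a resource during a time window, and each period has its own integer supply. The columns are intervals, so $A$ is a network matrix.
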